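# FedDC Revisited: Descent with Non-IID Data via Two Moment Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDC is a federated learning method in which each client stores a variable that tracks its drift from the global model. Its convergence theorem asserts that each round lowers the expected loss by at least $2p\|\nabla L\|^2$, for an explicit $p$. In the setting of the original proof, we prove descent in three inequalities, with no penalty for client sampling. The theorem as printed is false, so it cannot be proved literally. When at least two clients are sampled, we determine exactly for which solver accuracies it holds in that setting. The original proof also uses two identities that the algorithm generally violates after its first round. We remove them when the local solves are accurate enough, and show by a counterexample why partial participation then requires summing over rounds.

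## 1. Introduction

Federated learning (FL) trains one model on data that stay with many clients [2]. When the clients' distributions differ, local training pulls their models apart. FedProx [3] counters this with a proximal term, and Scaffold [4] with a gradient correction. FedDC, due to Gao *et al.* [1], uses both and shifts the proximal center by a learned drift variable.

The main theorem of [1] is a one-round descent inequality for smooth non-convex losses with dissimilarity $B$ and solver inexactness $\gamma$. Its proof follows [3] and takes seventeen displays. It first analyzes a virtual round in which all clients participate. It then compares the sampled model with the virtual one, using a local Lipschitz constant and a variance estimate.

We observe that this comparison is unnecessary. Smoothness can be applied directly to the sampled step, and one strong convexity estimate then controls both the mean and the second moment of that step. The whole argument is in Appendix A.1.

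The statement in [1] needs repair, so we specify what is proved.

- **In the setting of the original proof**, we obtain its full-participation constant for every sample size (Theorem 1). With at least two sampled clients, the printed constant is valid if and only if $\gamma(B+1)\le1$ (Proposition 2).
- **For the actual FedDC recursion**, with $\gamma$ below an explicit threshold of order $1/B$, the printed inequality holds in every round under full participation. Its sum over rounds holds for every sample size (Theorem 3).
- **The unrestricted statement is false.** It can fail in the first round. Under partial participation, a later round can increase the expected loss, however small $\gamma>0$ is (Section 5).

## 2. Related Work

The closest argument is the proof of Theorem 4 of Li *et al.* [3]. The assumptions below, and the two local estimates that we reprove, originate there. Yuan and Li [5] remove the dissimilarity assumption for FedProx, at the price of Lipschitz losses and a slower rate. Li and Richtárik [6] treat inexact proximal averaging as biased SGD for convex losses. Bounding expected descent by two moments of the step is standard for SGD [7, 8]. *Our simplification applies this standard idea in place of the sampling analysis of [1, 3].*

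A second line of work studies primal-dual methods such as FedDyn [9] and FedADMM [10], whose multipliers play the role of FedDC's drift variables. Our recursion for stored variables is of the kind used in [4, 9]. Sun *et al.* [11] identify stale multipliers as a source of instability, which is the mechanism behind our Example 3. Sun and Tao [12] reanalyze the method of [11] and give a counterexample with one active client. *We are not aware of an earlier correction of the FedDC theorem.*

## 3. Local Drift in FedDC

There are $N$ clients with losses $\ell_i:\mathbb R^n\to\mathbb R$, and $L=\frac1N\sum_i\ell_i$. For a family of vectors $x=(x_i)$ and a set $S$ of $C$ clients, write
$$\bar x=\frac1N\sum_i x_i,\qquad x_S=\frac1C\sum_{i\in S}x_i,\qquad |x|^2=\frac1N\sum_i\|x_i\|^2 .$$
Note that $\|\bar x\|\le|x|$.

**Local objectives.** A round starts from a global model $w$ and drift variables $h_i$, which are initially zero. Put $g=\nabla L(w)$ and $a_i=w-h_i$. We call $a_i$ the *anchor*; it is $\hat\theta_i$ in [1]. Client $i$ approximately minimizes
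$$F_i(\theta)=L_i(\theta)+\frac\alpha2\|\theta-a_i\|^2,\qquad L_i(\theta)=\ell_i(\theta)+\langle c_i,\theta\rangle .$$
The gradient correction is $c_i=(\Delta_i-\bar\Delta)/(K\eta)$. Here $\Delta_i$ is the client's latest update (initially zero), $K$ is the number of local steps, and $\eta$ is the learning rate. As in the main text and proof of [1], $\bar\Delta$ averages over all clients. Hence $\bar c=0$, and the $L_i$ average to $L$.

**Training process.** Let $\theta_i^+$ be the model that client $i$ would return if selected, and put $d_i=\theta_i^+-a_i$. The server draws a uniform $C$-subset $S$, independently of these models and of the past. We write $\mathbb E_S$ for expectation over this draw alone. Active clients set $h_i^+=h_i+\theta_i^+-w$, and the server averages their vectors $\theta_i^++h_i^+$. Equivalently,
$$h_i^+=\begin{cases}d_i,&i\in S,\\ h_i,&i\notin S,\end{cases}\qquad\quad w^+=w+(2d-h)_S. \tag{1}$$

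**The setting of the original proof.** The proof in [1] works instead with the identities
$$w^+=w+2d_S,\qquad \frac1N\sum_i\nabla L_i(a_i)=g. \tag{I}$$
The first is the sampled form of its formula for $w^t-w^{t-1}$. The second is used in its formula for the error $M_t$. Both hold for (1) when $h=0$, but neither holds in general. We therefore list (I) as a hypothesis wherever we use it.

## 4. Proposed Analysis

### 4.1 Assumptions

We state the assumptions of [1] in the form in which its proof applies them. Put $u_i=\nabla L_i(a_i)=\nabla F_i(a_i)$ and $e_i=\nabla F_i(\theta_i^+)$.

**A1: Smoothness and curvature.** Each $\nabla\ell_i$ is $\beta$-Lipschitz, and $\nabla^2\ell_i\succeq-\beta_dI$, where $\beta_d\ge0$ and $\bar\alpha:=\alpha-\beta_d>0$.

**A2: $\gamma$-inexact solutions.** $\|e_i\|\le\gamma\|u_i\|$ for every $i$.

**A3: $B$-dissimilarity.** $|u|\le B\|g\|$.

### 4.2 Convergence of FedDC

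Define
$$r=\frac{B(1+\gamma)}{\bar\alpha},\qquad P=\frac{\sqrt2\,r}{\sqrt N}+\frac{\beta r}{\alpha}+\frac{\beta r^2}{2}+\frac{(2\sqrt{2C}+2)\beta r^2}{N},\qquad p=\frac\gamma\alpha-P .$$
Theorem 1 of [1] asserts that, if $p>0$,
$$\mathbb E_S L(w^+)\le L(w)-2p\|g\|^2. \tag{$\star$}$$

**Theorem 1 (Descent in the non-convex case).** *Assume A1–A3 and (I). For every $1\le C\le N$,*
$$\mathbb E_S L(w^+)\le L(w)-2p_*\|g\|^2,\qquad p_*=\frac{1-\gamma B}{\alpha}-\frac{\beta r}{\alpha}-\beta r^2 .$$
*If $p>0$ and $\gamma(B+2)\le1$, then $p_*\ge2p$. In particular, $(\star)$ holds.*

The inequality with $p_*$ is the one announced under "Convergence results" in Appendix B.1 of [1]. The proof there reaches it only for full participation.

**Proposition 2 (Exact range of the printed constant).** *Assume A1–A3, (I), $p>0$ and $C\ge2$. Then $(\star)$ holds if $\gamma(B+1)\le1$. For every $B\ge1$ and $\gamma\in(\frac1{B+1},1]$, some instance satisfying these assumptions violates $(\star)$.*

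The next theorem does not use (I). Superscripts denote rounds.

**Theorem 3 (The actual recursion).** *Run (1) from $h^0=0$, and assume A1–A3 in each round.*

*(a) For all $C$ and $T$,*
$$\mathbb E L(w^T)\le L(w^0)-\rho\sum_{t<T}\mathbb E\|g^t\|^2,\qquad \rho=\frac{1-3\gamma B-6\beta r}{\alpha}-\frac{2r}{\sqrt N}-\frac{9\beta r^2}{2}.$$
*If $p>0$ and $\gamma(3B+9)\le1$, then $\rho\ge2p$.*

*(b) If $C=N$, $p>0$ and $\gamma(4B+20)\le1$, then $(\star)$ holds in every round.*

### 4.3 Discussion

The proof of Theorem 1 needs no exact local minimizer, virtual global model, local Lipschitz constant or variance formula. It uses only that $x_S$ is a random convex combination whose mean is $\bar x$. It therefore also covers weighted clients and sampling with replacement.

For FedProx, the anchors equal $w$ and the step is $d_S$. The same three inequalities then give Theorem 4 of [3] with both of its sampling terms deleted.

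The sampling argument of [1] holds the drift variables fixed, which can be read as using the step $d_S+\bar d$. This step has the same mean as $2d_S$ and no larger second moment. Our descent bounds under (I) thus cover that reading too.

## 5. Counterexamples

All three examples follow recursion (1) with $\alpha=1$. The first two concern the first round, where (I) also holds. The quadratics in Examples 2 and 3 are evaluated only in $[0,2]$, so they can be made non-convex outside that interval.

**Example 1: The printed constant fails when $\gamma(B+1)>1$.** Let $C=N$ be even, and let $u_i=(1,\pm\sqrt{B^2-1})$, with each sign used by half the clients. Fix a smooth compactly supported $\varphi$ with $\varphi(s)=s$ on $[-1,1]$, and set
$$\ell_i(x)=R\,\varphi(\langle u_i,x\rangle/R),\qquad w^0=0 .$$
These losses are non-convex, with $\beta,\beta_d=O(1/R)$. For large $R$ they are linear near all points used below. We have $g=(1,0)$ and $\|u_i\|=B$, so A3 holds.

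Take $\theta_i^+=\gamma Bg-u_i$. Then $e_i=\gamma Bg$, so A2 holds. The loss decreases by exactly $2(1-\gamma B)$. However, $p\to\gamma>1-\gamma B$ as $R,N\to\infty$, so $(\star)$ fails. For $B=1$, this solver is a single gradient step of size $1-\gamma$. The construction also shows that the leading term of $p_*$ is sharp.

**Example 2: The last display of the original proof also fails.** That display has a different constant,
$$p'=\frac{1-\gamma B}\alpha-\frac{\sqrt2\,r}{\sqrt C}-\frac{\beta r}\alpha-\frac{\beta r^2}2-\frac{(2\sqrt2+2)\beta r^2}{C}.$$
If $\beta r\sqrt C\le2\sqrt2$, then $p'\le p_*$, and Theorem 1 proves this version.

For large $C$ it is false. Take $\ell_i(x)=x^2/20$, $\beta=1/10$, $B=1$, $\gamma=0$ and $w^0=1$. Then $w^1=9/11$, and the decrease is $2\cdot\frac{100}{121}\|g\|^2$. But $p'\to0.85>\frac{100}{121}$ as $C\to\infty$ and $\beta_d\to0$. The cause is a lost factor of two: the preceding estimates of [1] add up to $p_*$ minus a positive sampling penalty.

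**Example 3: Stale drift can increase the expected loss.** Fix any $\gamma\in(0,1]$. Let $B=2$, $N=2C$, $\ell_i(x)=\beta x^2/2$ and $w^0=1$. Take $\beta,\beta_d$ small and $N$ large, so that $p>0$ and $k:=\beta/(1+\beta)\le1/20$. Let every client return $\theta_i^+=(1-k)a_i$. Then
$$d_i=-ka_i,\qquad w^+=(1-2k)a_S .$$

Consider the history in which round 1 selects the first half of the clients, and rounds $2,\dots,t$ select the second half. It has positive probability. The first half keeps $h_i=-k$, while
$$w^1=1-2k,\qquad w^s=(1-2k)^2(1-k)^{s-2}\quad(2\le s\le t).$$
Choose $t$ to be the first index with $w^t\le1/5$. Then $w^t>1/6$.

At each state up to $t$, all drifts lie in $[-k,0]$, so all anchors lie in $[w,1.3w]$. Also $e_i=c_i$ and $u_i=\beta a_i+c_i$. The iterates do not depend on $K\eta$, and $c_i\to0$ as $K\eta\to\infty$. For large $K\eta$, therefore, A2 and A3 hold through round $t+1$. Nevertheless,
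$$\mathbb E_S w^{t+1}=(1-2k)\bar a\ge(1-2k)\Big(w^t+\frac k2\Big)\ge w^t+\frac k{20}.$$
Jensen's inequality gives $\mathbb E_S L(w^{t+1})>L(w^t)$. Thus (I) cannot be dropped from Theorem 1, and $C=N$ cannot be dropped from Theorem 3(b).

## 6. Conclusion

In the setting of its original proof, the FedDC descent theorem follows from three inequalities, and sampling costs nothing. The printed constant requires a bound on $\gamma$. For the actual recursion, partial participation also requires summing over rounds. We have not optimized the thresholds in Theorem 3, or determined the exact threshold under (I) when $C=1$.

## A. Appendix: Convergence Proofs

### A.1 Proof of Theorem 1

**Size of the step.** By A1, $F_i$ is $\bar\alpha$-strongly convex. Hence $\bar\alpha\|d_i\|\le\|e_i-u_i\|\le(1+\gamma)\|u_i\|$, and A3 gives
$$|d|\le r\|g\|. \tag{2}$$

**Mean of the step.** Average the identity $\alpha d_i+u_i=e_i-[\nabla L_i(\theta_i^+)-\nabla L_i(a_i)]$ over $i$. Since $\bar u=g$,
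$$\|\alpha\bar d+g\|\le|e|+\beta|d|\le(\gamma B+\beta r)\|g\|. \tag{3}$$

**Descent.** For any family $x$ we have $\mathbb E_S x_S=\bar x$, and $\mathbb E_S\|x_S\|^2\le|x|^2$ by convexity. The $\beta$-smoothness of $L$ therefore gives
$$\mathbb E_S L(w+x_S)\le L(w)+\langle g,\bar x\rangle+\frac\beta2|x|^2. \tag{4}$$
Take $x=2d$. By (3), the linear term is at most $-\frac2\alpha(1-\gamma B-\beta r)\|g\|^2$. By (2), the quadratic term is at most $2\beta r^2\|g\|^2$. These bounds sum to $-2p_*\|g\|^2$.

Finally, $p_*\ge\frac{1-\gamma B}{\alpha}-2P=\frac{1-\gamma(B+2)}{\alpha}+2p$, which gives the second claim. ∎

### A.2 Proof of Proposition 2

Example 1 proves the negative claim. For the positive claim, we use that (2) and (3) cannot both be tight. We also need the standard sampling bound
$$\mathbb E_S\|x_S-\bar x\|^2\le\big(|x|^2-\|\bar x\|^2\big)/C. \tag{5}$$
It holds because two distinct centered draws have expected inner product $-(|x|^2-\|\bar x\|^2)/(N-1)\le0$.

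If $g=0$, then $d=0$ and there is nothing to prove. Otherwise, rescale the losses and the variable so that $\alpha=\|g\|=1$. Then $B\ge|u|\ge\|\bar u\|=1$. Put $k=\beta/\bar\alpha$ and $y=1-\gamma B-\beta r$. The hypotheses give
$$\beta\le k\le\beta r<\gamma\le\tfrac12,\qquad 0<\gamma-\beta r\le y\le1 .$$

Let $s=|e-\gamma Bg|$, viewing $g$ as a constant family. Expanding the square and using $|e|\le\gamma B$ gives $\langle g,\bar e\rangle\le\gamma B-s^2/(2\gamma B)$. Also $|u-\gamma Bg|^2=|u|^2-2\gamma B+\gamma^2B^2\le B^2$, so $\bar\alpha|d|\le|e-u|\le B+s$.

The identity preceding (3) gives $-\langle g,\bar d\rangle\ge1-\langle g,\bar e\rangle-\beta|d|$. Since $\beta r=kB+k\gamma B$, it follows that
$$\tau:=-\langle g,\bar d\rangle-y\ \ge\ k\gamma B+\frac{s^2}{2\gamma B}-ks\ \ge\ k\gamma B\Big(1-\frac k2\Big)\ \ge\ \frac34\beta\gamma .$$

Squaring (3), which reads $\|\bar d+g\|\le1-y$, gives $\|\bar d\|^2\le y^2+2\tau$. Since $C\ge2$, (2) and (5) give $\mathbb E_S\|d_S\|^2\le(y^2+2\tau+r^2)/2$. By smoothness,
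$$\tfrac12\big(L(w)-\mathbb E_SL(w^+)\big)\ge-\langle g,\bar d\rangle-\beta\,\mathbb E_S\|d_S\|^2\ge y-\frac{\beta y^2}2+(1-\beta)\tau-\frac{\beta r^2}2 .$$
The function $y-\beta y^2/2$ increases on $[0,1]$, so its value here is at least $\gamma-\beta r-\beta\gamma^2/2$. Moreover, $(1-\beta)\tau\ge\frac38\beta\gamma\ge\beta\gamma^2/2$. The right side is thus at least $\gamma-\beta r-\beta r^2/2\ge p$. ∎

### A.3 Proof of Theorem 3

Inequalities (2) and (4) do not use (I). To replace (3), recall that $\alpha d_i=e_i-\nabla L_i(\theta_i^+)$ and $\theta_i^+-w=d_i-h_i$. The vectors $\nabla L_i(w)$ average to $g$, so
$$\|\alpha\bar d+g\|\le\gamma B\|g\|+\beta|d-h|. \tag{6}$$

**Part (a).** For a sequence of families, put $\|x\|_T^2=\sum_{t<T}\mathbb E|x^t|^2$, treating single vectors as constant families. This is an $L^2$ norm. It is finite for all the sequences below, since (1), (2) and smoothness bound the iterates up to time $T$. Let $G=\|g\|_T$ and $q=C/N$.

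By (1), the vector $\bar h^+=\bar h+q(d-h)_S$ has mean $(1-q)\bar h+q\bar d$. By (5), its variance is at most $q|d-h|^2/N$. Therefore
$$\mathbb E_S|h^+|^2=(1-q)|h|^2+q|d|^2,$$
$$\mathbb E_S\|\bar h^+\|^2\le(1-q)\|\bar h\|^2+q\|\bar d\|^2+\frac qN|d-h|^2 .$$
Take expectations, sum over $t<T$, use $h^0=0$, and cancel $q$. This yields
$$\|h\|_T\le\|d\|_T\le rG,\qquad \|\bar h\|_T\le\|\bar d\|_T+\frac{2rG}{\sqrt N}.$$

Put $\delta=\gamma B+2\beta r$. Then (6) gives $\|\alpha\bar d+g\|_T\le\delta G$, and hence $\|\bar d\|_T\le(1+\delta)G/\alpha$. Sum (4) with $x=2d-h$ and apply Cauchy–Schwarz:
$$\mathbb EL(w^T)-L(w^0)\le\Big[-\frac{2(1-\delta)}\alpha+\frac{1+\delta}\alpha+\frac{2r}{\sqrt N}+\frac{9\beta r^2}2\Big]G^2=-\rho G^2 .$$
Finally, $\rho\ge\frac{1-3\gamma B}\alpha-9P=\frac{1-\gamma(3B+9)}\alpha+9p$, which gives the second claim.

**Part (b).** Theorem 1 covers the first round. Since $p>0$, we have $\beta r<\gamma<1/8$. Full participation gives $h^{t+1}=d^t$.

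We claim that $|h^t|\le2r\|g^t\|$ for all $t$. This holds at $t=0$. If it holds at $t$, then $|2d^t-h^t|\le4r\|g^t\|$, so
$$\|g^{t+1}-g^t\|\le4\beta r\|g^t\|\le\tfrac12\|g^t\|.$$
Hence $\|g^t\|\le2\|g^{t+1}\|$, and $|h^{t+1}|=|d^t|\le2r\|g^{t+1}\|$. This proves the claim.

By (6), it follows that $\|\alpha\bar d^t+g^t\|\le(\gamma B+3\beta r)\|g^t\|$. For $t\ge1$ we also have
$$\|\alpha\bar h^t+g^t\|\le\|\alpha\bar d^{t-1}+g^{t-1}\|+\|g^t-g^{t-1}\|\le2(\gamma B+7\beta r)\|g^t\|.$$
Together these give $\|\alpha(2\bar d^t-\bar h^t)+g^t\|\le(4\gamma B+20\beta r)\|g^t\|$. By (4), the loss decreases by at least $\|g^t\|^2$ times
$$\frac{1-4\gamma B-20\beta r}\alpha-8\beta r^2\ \ge\ \frac{1-4\gamma B}\alpha-20P=\frac{1-\gamma(4B+20)}\alpha+20p\ \ge\ 2p .\qquad∎$$

### A.4 Rates in the non-convex and convex cases

Suppose $\Gamma=L(w^0)-\inf L$ is finite. If $\rho>0$, Theorem 3(a) gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla L(w^t)\|^2\le\frac{\Gamma}{\rho T}.$$
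When $p>0$ and $\gamma(3B+9)\le1$, this average is at most $\epsilon$ once $T\ge\Gamma/(2p\epsilon)$. This is the round complexity sought in [1], for the actual recursion and every sample size.

If the hypotheses of Theorem 1 hold in every round and $p_*>0$, summing gives the same bound with $2p_*$ in place of $\rho$. For convex losses and exact solves, take $\beta_d=\gamma=0$ and $\alpha=6\beta B^2$, with $B\ge1$. Then $p_*\ge1/(9\beta B^2)$. This recovers the $O(\beta B^2\Gamma/\epsilon)$ rate of [1] in its setting, without its condition $B\le0.5\sqrt C$.
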